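\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{Normal Approximation and True-Variance Tail Bounds\\ for Read-$k$ Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study sums of $[0,1]$-valued random variables that are functions of independent seeds, where each seed is read by at most $k$ of the variables. A variable may read any number of seeds, so the dependency graph can be complete already for $k=2$. We show that such a sum, if its variance is $\sigma^2$, is within $O(k^2\log(2+\sigma)/\sigma)$ of a normal distribution in Kolmogorov distance, and that it deviates from its mean by $a$ with probability at most $2\exp(-c\min\{a^2/\sigma^2,a/k^3\})$. Neither bound involves the number of variables or the degree or chromatic number of the dependency graph. Both have versions in which the variables are only $t$-wise indistinguishable from such a family.
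\end{abstract}

\section{Introduction}

If $X=\sum_{u=1}^n X_u$ is a sum of independent variables with values in $[0,1]$, then its variance $\sigma^2$ governs its fluctuations. Bernstein's inequality gives Gaussian tails at scale $\sigma$, and the Berry--Esseen theorem puts $X$ within $O(1/\sigma)$ of a normal distribution. The number of summands plays no role.

Dependent summands are commonly described by a dependency graph. Janson \cite{J04} bounded the tails of $X$ in terms of the fractional chromatic number of this graph. Gradwohl and Yehudayoff \cite{GY08}, whose note is our starting point, combined his method with the moment bound of Bellare and Rompel \cite{BR94}, and so allowed each color class to be only $t$-wise independent. Normal approximation is known in terms of the maximum degree of the graph; see \cite{J88,R94,CS04}, and \cite{JL22,CSZ26,Ja26} for recent bounds. None of these results is useful when the graph is complete.

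Often the dependencies arise because the $X_u$'s are computed from common independent seeds. Following Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS15}, call the family \emph{read-$k$} if no seed is used by more than $k$ variables. They proved a Chernoff bound for such families that loses only a factor $k$ in the exponent. Finner's inequality \cite{F92} similarly gives a Bernstein bound in which $k\sum_u\Var(X_u)$ replaces $\sigma^2$. These bounds ignore cancellation between the summands, and $\sum_u\Var(X_u)$ can exceed $\sigma^2$ by an arbitrary factor. They also leave the shape of the distribution open. We are not aware of a central limit theorem for general read-$2$ families, even when $\sigma^2$ is of order $n$.

Here we show that for fixed $k$ both classical theorems hold for every read-$k$ family with values in $[0,1]$, in terms of the true variance. The only loss in $\sigma$ is a logarithm in the Berry--Esseen bound, and the dependence on $k$ is polynomial. As in \cite{GY08}, there are also versions under limited independence.

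The closest earlier work that we know is Janson's central limit theorem for $m$-dependent sequences \cite{J21}, made quantitative in \cite{JPR}. It too makes no comparison between $\sigma^2$ and $\sum_u\Var(X_u)$. We follow Janson's plan of bounding the variance of the quadratic variation of the Doob martingale. His estimate uses the fact that the martingale stays close to the partial sums of the sequence, and this fails for read-$k$ families. Our replacement is Proposition~\ref{prop:qv}. The tail bound needs a separate argument, by a change of measure.

\subsection{Motivation}

We describe two settings in which $k$ is small while the dependency graph may be complete.

\subsubsection{Random graphs}

Consider a random graph whose edges appear independently, with arbitrary probabilities. Give each vertex its own property of its set of neighbors, and let $X$ count the vertices whose property holds. Every edge is read by two vertices. By Theorem~\ref{thm:normal}, along any sequence of such models $X$ is asymptotically normal if its variance tends to infinity. The condition is also necessary, since $X$ is an integer.

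No monotonicity or smoothness of the properties is needed. Bounds that add up the effects of single seeds, such as Chatterjee's \cite{C08}, do not give this: each of the $\binom n2$ edges may change $X$ with constant probability, while $\sigma^3=O(n^{3/2})$.

\subsubsection{Large games}

One application in \cite{GY08} concerns large Bayesian games. Suppose that types are independent, players randomize independently, and payoffs lie in $[0,1]$. Suppose also that the type and action of each player affect at most $k$ payoffs, although one payoff may depend on the whole population. Then the payoffs form a read-$k$ family, and our bounds apply to the social welfare under every strategy profile.

\section{Definitions}

We write $[n]=\{1,\ldots,n\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $G$ denotes a standard normal variable independent of everything else. Of the following definitions, the first is from \cite{GLSS15}, the second combines it with limited independence, and the third is standard.

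\begin{definition}[read-$k$ family]
Let $k\ge1$. The random variables $X_1,\ldots,X_n$ form a \emph{read-$k$ family} if there are independent real random variables $Z_1,\ldots,Z_m$, called \emph{seeds}, and sets $P_1,\ldots,P_n\subseteq[m]$ such that each $X_u$ is a measurable function of $(Z_j)_{j\in P_u}$, and for every $j$ the set of \emph{readers} $R_j=\{u: j\in P_u\}$ has size at most $k$.
\end{definition}

\begin{definition}[$t$-wise read-$k$ family]
The random variables $X_1,\ldots,X_n$ form a \emph{$t$-wise read-$k$ family} if there is a read-$k$ family $X'_1,\ldots,X'_n$ such that $(X_u)_{u\in T}$ and $(X'_u)_{u\in T}$ have the same distribution whenever $|T|\le t$.
\end{definition}

For $k=1$ this is $t$-wise independence. One obtains further examples from a read-$k$ family in which each variable reads at most $d$ seeds, by replacing the seeds with $dt$-wise independent ones.

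\begin{definition}[Kolmogorov distance]
For real random variables $Y$ and $Y'$, let $\dK(Y,Y')=\sup_x|\Pr[Y\le x]-\Pr[Y'\le x]|$.
\end{definition}

\section{Results}

Throughout, $X=\sum_{u\in[n]}X_u$, $\mu=\E[X]$ and $\sigma^2=\Var(X)$, and we assume $\sigma>0$. Our main results are the next two theorems.

\begin{theorem}\label{thm:normal}
Let $X_1,\ldots,X_n$ be a read-$k$ family with values in $[0,1]$. Then
$$\dK\Big(\frac{X-\mu}{\sigma},\,G\Big)\le \frac{Ck^2\log(2+\sigma)}{\sigma}.$$
\end{theorem}

\begin{theorem}\label{thm:tail}
Let $X_1,\ldots,X_n$ be a read-$k$ family with values in $[0,1]$. Then $\E[e^{\lambda(X-\mu)}]\le e^{C\lambda^2\sigma^2}$ for every real $\lambda$ with $|\lambda|\le c/k^3$. Consequently, for every $a>0$,
$$\Pr[|X-\mu|\ge a]\le 2\exp\Big(-c\min\Big\{\frac{a^2}{\sigma^2},\frac{a}{k^3}\Big\}\Big).$$
\end{theorem}

\noindent Under limited independence we obtain the following. For $k=1$, compare \cite{BR94} and \cite{DGJSV10}.

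\begin{corollary}\label{cor:twise}
Let $t>0$ be even, and let $X_1,\ldots,X_n$ be a $t$-wise read-$k$ family with values in $[0,1]$. Then for every $a>0$,
$$\Pr[|X-\mu|\ge a]\le\Big(\frac{C(\sigma\sqrt t+k^3t)}{a}\Big)^t,$$
and
$$\dK\Big(\frac{X-\mu}{\sigma},\,G\Big)\le \frac{C}{\sqrt t}+\frac{Ck^3\log(2+\sigma)}{\sigma}.$$
\end{corollary}

\noindent For unbounded variables and fixed $k$, Lindeberg's condition suffices.

\begin{corollary}\label{cor:lindeberg}
Fix $k$, and consider a sequence of read-$k$ families of centered, square integrable variables. If $\sigma^{-2}\sum_u\E[X_u^2\,\ind{|X_u|>\varepsilon\sigma}]\to0$ for every $\varepsilon>0$, then $X/\sigma$ converges in distribution to $G$.
\end{corollary}

Repeating each of several independent Bernoulli variables $k$ times shows that $k^2$ and $k^3$ in the theorems cannot be replaced by $k^{1-\varepsilon}$. We do not know whether they can be replaced by $k$, or whether the logarithm is needed. When there is little cancellation, our proof does give the right threshold in $k$.

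\begin{proposition}\label{prop:largek}
Let $X_1,\ldots,X_n$ be a read-$k$ family with values in $[0,1]$, and let $\bar\sigma^2=k\sum_u\Var(X_u)$. Then $\sigma\le\bar\sigma$ and
$$\dK\Big(\frac{X-\mu}{\sigma},\,G\Big)\le C\Big(\frac{k\bar\sigma}{\sigma^2}\Big)^{2/5}.$$
In particular, if $\bar\sigma=O(\sigma)$ and $k=o(\sigma)$, then $X$ is asymptotically normal.
\end{proposition}

The chromatic number cannot take the place of $k$ in either theorem. Let $Y_1,\ldots,Y_n$ be independent fair bits. With probability $p$ let $Y'_i=Y_i$ for all $i$, and otherwise let $Y'_i=1-Y_i$ for all $i$. The complete bipartite graph is a dependency graph for these $2n$ bits, and their sum has variance $pn$. For $p=1/2$ the sum has an atom of mass at least $1/2$. For $p=1/n$ it has variance $1$, and deviates from its mean by $\sqrt n$ with probability of order $1/n$.

\section{Proofs of Main Results}

In Sections \ref{sec:qv}--\ref{sec:tail} we fix a read-$k$ family with values in $[0,1]$, and write $S=X-\mu$.

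\subsection{The quadratic variation}\label{sec:qv}

Let $\E_j$ denote conditional expectation given $Z_1,\ldots,Z_j$, and let $\Delta_j=\E_j-\E_{j-1}$. Put
$$x_{u,i}=\Delta_iX_u,\qquad d_i=\Delta_iX=\sum_{u\in R_i}x_{u,i}.$$
The variable $x_{u,i}$ is a function of the seeds in $P_u$. It vanishes unless $u\in R_i$, and $|x_{u,i}|\le1$. A conditional variance of $X_u$ is at most $1/4$, so
\begin{equation}\label{eq:budget}
\sum_{i>l}\E_l[x_{u,i}^2]\le\tfrac14\qquad\text{for all $u$ and $l$.}
\end{equation}
Also $\sigma^2=\sum_i\E[d_i^2]\le k\sum_{u,i}\E[x_{u,i}^2]=\bar\sigma^2$. This last inequality does not use boundedness.

\begin{proposition}\label{prop:qv}
$\Var\big(\sum_id_i^2\big)^{1/2}\le\min\{9k^2\sigma,\ 7k\bar\sigma\}$.
\end{proposition}

For a sequence $\xi=(\xi_j)$ of random variables, write $\|\xi\|^2=\sum_j\E[\xi_j^2]$. We need a variant of Fefferman's inequality for martingales (see \cite{G73}).

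\begin{lemma}\label{lem:window}
Fix $v\in[n]$. For each $i\in[m]$, let $g_i$ be a bounded random variable, and let $\tau_i$ be a stopping time with values in $\{0,\ldots,i-1\}\cup\{\infty\}$. Let $\xi_j=\sum_{i>j}\ind{\tau_i<j}\,\Delta_j(x_{v,i}\,g_i)$. Then
$$\|\xi\|^2\le4\sum_{i\in P_v}\E[\ind{\tau_i<i}\,g_i^2].$$
\end{lemma}

\begin{proof}
The $\xi_j$ are martingale differences. Let $Y_l=\sum_{j\le l}\xi_j$ and $Y^*_l=\max_{j\le l}|Y_j|$. Since $\Delta_j$ is an orthogonal projection that fixes $\ind{\tau_i<j}\xi_j$,
\begin{align*}
\|\xi\|^2&=\sum_i\E\big[\ind{\tau_i<i}(Y_{i-1}-Y_{\tau_i})\,x_{v,i}\,g_i\big]\\
&\le2\Big(\sum_i\E[(Y^*_{i-1})^2x_{v,i}^2]\Big)^{1/2}\Big(\sum_{i\in P_v}\E[\ind{\tau_i<i}\,g_i^2]\Big)^{1/2}.
\end{align*}
By summation by parts, \eqref{eq:budget} and Doob's inequality,
$$\sum_i\E[(Y^*_{i-1})^2x_{v,i}^2]=\sum_{l\ge1}\E\Big[\big((Y^*_l)^2-(Y^*_{l-1})^2\big)\sum_{i>l}\E_l[x_{v,i}^2]\Big]\le\tfrac14\E[(Y_m^*)^2]\le\|\xi\|^2.$$
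Combining the two displays proves the lemma.
\end{proof}

We also use the Hoeffding decomposition $f=\sum_{T\subseteq[m]}f_T$ of a square integrable function of the seeds. The terms are orthogonal, $f_T$ depends only on the seeds in $T$, and averaging $f_T$ over any one of these seeds gives zero. For $j<i$, let $\Pi_{j,i}f$ be the sum of $f_T$ over those $T$ for which
$$j=\max(T\setminus P_v)\quad\text{for some }v\in R_i.$$

\begin{lemma}\label{lem:proj}
The projections $\Pi_{j,i}$ have the following properties.
\begin{enumerate}
\item[(a)] $\sum_{j<i}\E[(\Pi_{j,i}f)^2]\le k\,\E[f^2]$.
\item[(b)] $\Pi_{j,i}$ commutes with multiplication by bounded functions of $Z_1,\ldots,Z_{j-1}$, and $\Pi_{j,i}f=0$ if $f$ does not depend on $Z_j$.
\item[(c)] If $z=\sum_{v\in R_i\setminus R_j}x_{v,i}$, then $\Delta_j(fz)=\E_j[(\Pi_{j,i}f)z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given $T$, each $v\in R_i$ determines at most one $j$, which gives (a). The condition on $T$ involves only $T\cap\{j,\ldots,m\}$ and forces $j\in T$, which gives (b).

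For (c), note that $z$ does not depend on $Z_j$. Hence $\Delta_j(f_Tz)=0$ if $j\notin T$, and $\Delta_j(f_Tz)=\E_j[f_Tz]$ if $j\in T$. Moreover, $\E_j[f_Tx_{v,i}]=0$ if $T\setminus P_v$ has an element larger than $j$. So $T$ contributes only if $j=\max(T\setminus P_v)$ for some $v\in R_i\setminus R_j$. This equation itself forces $v\notin R_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qv}]
Let $\tau_{u,i}$ be the first $l\in\{0,\ldots,i-1\}$ at which
$$k\,\E_l[x_{u,i}^2]\le\E_l[d_i^2],$$
and let $\tau_{u,i}=\infty$ if there is none. From this time on, $x_{u,i}$ can be charged to the true variance. Indeed, conditioning at time $\tau_{u,i}$ gives
\begin{equation}\label{eq:charged}
\gamma^2:=\sum_i\sum_{u\in R_i}\E[\ind{\tau_{u,i}<i}\,x_{u,i}^2]\le\sum_i\sum_{u\in R_i}\frac{\E[d_i^2]}{k}\le\sigma^2.
\end{equation}
For $j<i$ put
$$y_{j,i}=\sum_{u\in R_j}x_{u,i},\qquad y'_{j,i}=\sum_{u\in R_j}\ind{\tau_{u,i}<j}\,x_{u,i},\qquad z_{j,i}=d_i-y_{j,i}.$$
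Dropping indices, $d^2=(y+y')d-y'y+(y-y')z+z^2$. We have $\Delta_j(z^2)=0$, because $z$ does not depend on $Z_j$. Therefore
$$\Delta_j\Big(\sum_id_i^2\Big)=\Delta_j(d_j^2)+\xi^{(1)}_j-\xi^{(2)}_j+\xi^{(3)}_j,$$
where
$$\xi_j^{(1)}=\sum_{i>j}\Delta_j\big((y_{j,i}+y'_{j,i})d_i\big),\quad
\xi_j^{(2)}=\sum_{i>j}\Delta_j(y'_{j,i}\,y_{j,i}),\quad
\xi_j^{(3)}=\sum_{i>j}\Delta_j\big((y_{j,i}-y'_{j,i})z_{j,i}\big).$$
The quantity to be bounded is the norm of the sequence on the left. We treat the four terms separately. The sequence $(\Delta_j(d_j^2))_j$ has norm at most $k\sigma$, since $|d_j|\le k$.

\medskip\noindent\emph{The term $\xi^{(1)}$.} This is a sum over at most $k$ readers $u\in R_j$. Apply Cauchy--Schwarz to this sum. Then, for each $u\in[n]$, apply Lemma~\ref{lem:window} with $v=u$ and $g_i=d_i$, once with $\tau_i=0$ and once with $\tau_i=\tau_{u,i}$. We get
$$\|\xi^{(1)}\|^2\le k\sum_u16\sum_{i\in P_u}\E[d_i^2]\le16k^2\sigma^2.$$

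\noindent\emph{The term $\xi^{(2)}$.} This is a sum over at most $k^2$ pairs $u,v\in R_j$. Cauchy--Schwarz and Lemma~\ref{lem:window}, with $g_i=x_{u,i}$ and $\tau_i=\tau_{u,i}$, give
$$\|\xi^{(2)}\|^2\le k^2\sum_{u,v}4\sum_{i\in P_v}\E[\ind{\tau_{u,i}<i}\,x_{u,i}^2]\le4k^3\gamma^2.$$

\noindent\emph{The term $\xi^{(3)}$.} Let $I_j$ be the set of $i>j$ such that $\tau_{u,i}\ge j$ for some $u\in R_i\cap R_j$. This set is determined by $Z_1,\ldots,Z_{j-1}$, and $y_{j,i}=y'_{j,i}$ for $i\notin I_j$. By Lemma~\ref{lem:proj}(b) and (c),
$$\xi_j^{(3)}=\sum_{i\in I_j}\E_j[b_{j,i}\,z_{j,i}],\qquad\text{where}\quad
b_{j,i}=\Pi_{j,i}d_i-\sum_{u\in R_i}\ind{\tau_{u,i}<j}\,\Pi_{j,i}x_{u,i}.$$
For $i\in I_j$, the definition of the stopping times gives $\E_{j-1}[d_i^2]\le k\sum_{u\in R_j}\E_{j-1}[x_{u,i}^2]$. The same bound holds for $\E_{j-1}[y_{j,i}^2]$, by Cauchy--Schwarz. Since $\E_j[z_{j,i}^2]=\E_{j-1}[z_{j,i}^2]$, inequality \eqref{eq:budget} yields
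$$\sum_{i\in I_j}\E_j[z_{j,i}^2]\le4k\sum_{u\in R_j}\sum_{i>j}\E_{j-1}[x_{u,i}^2]\le k^2.$$
Thus $\|\xi^{(3)}\|^2\le k^2\sum_i\sum_{j<i}\E[b_{j,i}^2]$.

It remains to bound the two parts of $b_{j,i}$. By Lemma~\ref{lem:proj}(a), $\sum_i\sum_{j<i}\E[(\Pi_{j,i}d_i)^2]\le k\sigma^2$. For fixed $u$ and $i$, parts (b) and (a) give
$$\sum_{j<i}\E\big[\ind{\tau_{u,i}<j}(\Pi_{j,i}x_{u,i})^2\big]
=\sum_{l<j<i}\E\Big[\big(\Pi_{j,i}(\ind{\tau_{u,i}=l}\,x_{u,i})\big)^2\Big]
\le k\,\E[\ind{\tau_{u,i}<i}\,x_{u,i}^2].$$
Using Cauchy--Schwarz over $u\in R_i$, we conclude that $\|\xi^{(3)}\|\le k(\sqrt k\,\sigma+k\gamma)\le2k^2\sigma$.

\medskip
By \eqref{eq:charged}, the four norms add up to at most $(5k+2k^{3/2}+2k^2)\sigma\le9k^2\sigma$. For the second bound, repeat the argument with $\tau_{u,i}=0$ for all $u$ and $i$. Then $\xi^{(3)}=0$ and $k\gamma^2=\bar\sigma^2$, so the norms add up to at most $5k\sigma+2k\bar\sigma\le7k\bar\sigma$.
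\end{proof}

\subsection{Passing to continuous time}\label{sec:cont}

It is convenient to reveal the seeds continuously. The stochastic calculus that we use can be found in \cite{RY99}. Let $B$ be a Brownian motion on $[0,m]$, with its usual filtration $(\F_s)$. We may assume that $Z_j$ is a function of $B_j-B_{j-1}$. Put $R(s)=R_j$ for $s\in(j-1,j]$. Every martingale in this filtration is continuous and is a stochastic integral with respect to $B$.

Call a random variable \emph{local to} $A\subseteq[n]$ if it is a function of the increments of $B$ inside the intervals $[j-1,j]$ with $R_j\cap A\ne\emptyset$. If $Y$ is integrable and local to $A$, then $\E[Y\mid\F_s]$ is constant on each of the other unit intervals. So the integrand of this martingale vanishes whenever $R(s)\cap A=\emptyset$. Write
$$\E[X_u\mid\F_s]=\E[X_u]+\int_0^sH_u\,dB,\qquad M_s=\E[S\mid\F_s]=\int_0^sH\,dB,\qquad H(s)=\sum_{u\in R(s)}H_u(s).$$
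We can choose $H_u(s)$ local to $\{u\}$, by applying the representation theorem to the Brownian motion formed from the intervals that $u$ reads.

Let $W_s=\Var(S\mid\F_s)$ and $N_s=\E[\qv M_m\mid\F_s]=\qv M_s+W_s$. Put $K=9k^2$. For every stopping time $\tau\le m$,
\begin{equation}\label{eq:cond}
\E[\qv M_m-\qv M_\tau\mid\F_\tau]=W_\tau,\qquad \E[\qv N_m-\qv N_\tau\mid\F_\tau]\le K^2W_\tau.
\end{equation}
The first statement is standard. For the second, let $\tau=s$ be deterministic, and take a partition of $[s,m]$ that contains its integer points. Given $\F_s$, the $X_u$ form a read-$k$ family whose seeds are the increments of $B$ along the partition. By Proposition~\ref{prop:qv}, the sum of the squared increments of $M$ has conditional variance at most $K^2W_s$, and its conditional mean is $W_s$. As the mesh tends to zero, this sum tends to $\qv M_m-\qv M_s$ in probability. Fatou's lemma gives $\Var(\qv M_m\mid\F_s)\le K^2W_s$, which is the claim. Both sides are continuous in $s$, so it extends to stopping times.

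\subsection{Normal approximation}

Given \eqref{eq:cond}, we adapt Bolthausen's method for martingales \cite{B82}. We use the following standard smoothing inequality. If $\eta$ is independent of $S$ and $G$, and $\Pr[|\eta|\le\delta]\ge3/4$, then
\begin{equation}\label{eq:smooth}
\dK(S,\sigma G)\le2\,\dK(S+\eta,\sigma G+\eta)+4\delta/\sigma.
\end{equation}
To see this, let $D=\dK(S,\sigma G)$. If the difference of the two distribution functions is close to $D$ at $x$, then it is at least about $D-2\delta/\sigma$ on $[x,x+2\delta]$. After smoothing, it is at least about $D/2-2\delta/\sigma$ at $x+\delta$. The other sign is symmetric.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Fix $x\in\mathbb R$ and $\varepsilon\ge K$, and let $F(y,w)=\Pr[y+\sqrt w\,G\le x]$. Then $F_w=\frac12F_{yy}$. The derivatives of the normal density decay faster than any power, so
$$|F_{yw}|\le C\big(w+(y-x)^2\big)^{-3/2},\qquad|F_{ww}|\le C\big(w+(y-x)^2\big)^{-2}.$$
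Consider the bounded martingale
$$Y_s=\varepsilon^2+W_s+(M_s-x)^2=\E[\varepsilon^2+(S-x)^2\mid\F_s].$$
Apply It\^o's formula to $F(M_s,W_s+\varepsilon^2)$. Since $dW=dN-d\qv M$, the drift is $F_{yw}\,d\qv{M,N}+\frac12F_{ww}\,d\qv N$. Using $2|d\qv{M,N}|\le K\,d\qv M+K^{-1}d\qv N$ and $Y\ge K^2$, we get
\begin{equation}\label{eq:ito}
\big|\E[F(S,\varepsilon^2)]-F(0,\sigma^2+\varepsilon^2)\big|\le C\,\E\int_0^mY^{-3/2}\big(K\,d\qv M+K^{-1}d\qv N\big).
\end{equation}

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $Y$ equals $4Y_{\tau_i}$ or $Y_{\tau_i}/4$, or $\infty$ if there is none. By \eqref{eq:cond} and $W\le Y$, the right side of \eqref{eq:ito} is at most
$$CK\sum_{i\ge0}\E\big[\ind{\tau_i\le m}\,\psi(Y_{\tau_i})\big],\qquad\text{where }\psi(y)=y^{-1/2}.$$
The quantity $\psi(y')-\psi(y)-\psi'(y)(y'-y)$ is always nonnegative, and it is at least $\psi(y')/4$ when $y'\in\{4y,y/4\}$. Take $y=Y_{\tau_i\wedge m}$ and $y'=Y_{\tau_{i+1}\wedge m}$. The linear term has mean zero, so summing over $i$ gives
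$$\sum_{i\ge1}\E\big[\ind{\tau_i\le m}\,\psi(Y_{\tau_i})\big]\le4\E[\psi(Y_m)]-4\psi(Y_0).$$
Hence the right side of \eqref{eq:ito} is at most $CK\,\E[(\varepsilon^2+(S-x)^2)^{-1/2}]$.

The function $y\mapsto(\varepsilon^2+(y-x)^2)^{-1/2}$ has total variation $2/\varepsilon$. Its expectation at $\sigma G$ is at most $C\log(2+\sigma/\varepsilon)/\sigma$. Since $x$ was arbitrary, \eqref{eq:smooth} with normal noise of variance $\varepsilon^2$ shows that $D=\dK(S,\sigma G)$ satisfies
$$D\le\frac{CK}{\varepsilon}\,D+\frac{CK\log(2+\sigma/\varepsilon)}{\sigma}+\frac{C\varepsilon}{\sigma}.$$
Taking $\varepsilon$ to be a sufficiently large constant times $K$ proves the theorem.
\end{proof}

\subsection{The tail bound}\label{sec:tail}

We will tilt the measure by $e^{\lambda S}$, which gives $B$ a drift. This way of proving concentration goes back to F\"ollmer's representation of entropy; see Lehec \cite{L13}. The new step is to retire a variable as soon as the tilt becomes noticeable on its seeds. Few variables are retired, and the cancellations among the others survive the change of measure.

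To count retirements we need a maximal inequality. Its proof is a sequential chaining argument, in the spirit of \cite{RST15,ABD21}.

\begin{lemma}\label{lem:chain}
Let $\beta$ be a Brownian motion on $[0,m]$, and let $g$ be predictable with $\E\int g^2\,dr<\infty$. Let $L(r)$ be a predictable random subset of $[n]$ of size at most $k$. Put
$$\Gamma=\max_{|A|\le k}\ \sup_{s}\Big|\int_0^s\ind{L(r)\cap A\ne\emptyset}\,g\,d\beta\Big|.$$
Then $\Pr[\Gamma\ge x]\le Ck\log(2k)\,x^{-2}\,\E\int g^2\,dr$ for every $x>0$.
\end{lemma}

\begin{proof}
Let $\Lambda=k\log(2k)$. Suppose first that $\int g^2\,dr\le1$ almost surely. We show that $\E[\Gamma^4]\le C\Lambda^2$.

For $\ell\ge0$, call $v\in[n]$ \emph{$\ell$-heavy} at time $s$ if $\int_0^s\ind{v\in L(r)}\,g^2\,dr\ge4^{-\ell}/k$. By convention nothing is $(-1)$-heavy. These integrals sum over $v$ to at most $k$, so at most $k^24^\ell$ elements ever become $\ell$-heavy. Let $f_{A,\ell}(r)$ be the indicator that $L(r)\cap A$ contains an element that is $\ell$-heavy at time $r$. For $|A|\le k$,
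$$\int\big(\ind{L(r)\cap A\ne\emptyset}-f_{A,\ell}\big)g^2\,dr\le4^{-\ell}.$$
Therefore $\Gamma\le\sum_{\ell\ge0}\Gamma_\ell$, where $\Gamma_\ell=\max_{|A|\le k}\sup_s|\int_0^s(f_{A,\ell}-f_{A,\ell-1})g\,d\beta|$.

Fix $\ell$. Label elements $1,2,\ldots$ in the order in which they become $\ell$-heavy, breaking ties by index. For a set $I$ of at most $k$ labels, let $\varphi_I(r)$ be the indicator that $L(r)$ contains an element that already has a label in $I$, and that no such element of $L(r)$ is $(\ell-1)$-heavy. The process $\varphi_I$ is predictable, and $\int\varphi_I\,g^2\,dr\le4^{1-\ell}$. So the exponential martingale inequality gives
$$\Pr\Big[\sup_s\Big|\int_0^s\varphi_I\,g\,d\beta\Big|\ge y\Big]\le2\exp(-4^{\ell-1}y^2/2).$$
On the event that $I$ is the set of labels eventually given to elements of $A$, we have $\varphi_I=f_{A,\ell}-f_{A,\ell-1}$ at all times. The two stochastic integrals agree almost surely on that event. There are at most $(k^24^\ell+1)^k$ sets $I$, so a union bound gives
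$$\E[\Gamma_\ell^4]^{1/4}\le C\,2^{-\ell}\sqrt{k(\ell+\log(2k))}.$$
Summing over $\ell$ proves that $\E[\Gamma^4]\le C\Lambda^2$.

In general, let $E=\E\int g^2\,dr$. For $q\in\mathbb Z$, let $T_q$ be the first time $s$ at which $\int_0^sg^2\,dr=4^q$, or $\infty$ if there is none. Then $\Pr[T_q<\infty]\le4^{-q}E$. Define $\Gamma^{(q)}$ like $\Gamma$, with $g$ restricted to $(T_q,T_{q+1}]$. The first case, rescaled and applied conditionally on $T_q<\infty$, gives
$$\E[(\Gamma^{(q)})^4]\le C\Lambda^2\,16^q\,\Pr[T_q<\infty]\le C\Lambda^2\,4^qE.$$
If $T_p=\infty$ then $\Gamma\le\sum_{q<p}\Gamma^{(q)}$. By the inequalities of Minkowski and Markov,
$$\Pr[\Gamma\ge x]\le4^{-p}E+C\Lambda^2\,4^pE/x^4.$$
It remains to choose $p$ so that $4^p$ is within a factor $4$ of $x^2/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $\nu$ be the measure with density $\rho=e^{\lambda S}/\E[e^{\lambda S}]$. Expectations under $\nu$ are written $\E_\nu$, and $\E$ always refers to the original measure. Since $\rho$ is bounded away from $0$ and $\infty$, we can write $\rho=\exp(\int h\,dB-\frac12\int h^2\,ds)$ with $h$ predictable and square integrable. By Girsanov's theorem, $\beta_s=B_s-\int_0^sh\,dr$ is a Brownian motion under $\nu$. Put
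$$\En=\E_\nu\int_0^mh^2\,ds,\qquad\En_u=\E_\nu\int_0^m\ind{u\in R(s)}\,h^2\,ds.$$
Then $\sum_u\En_u\le k\En$. Also $\E_\nu[\log\rho]=\En/2$ and $\E_\nu[S]=\E_\nu\int Hh\,ds$, so
\begin{equation}\label{eq:var}
\log\E[e^{\lambda S}]=\lambda\E_\nu[S]-\frac{\En}{2}\le|\lambda|\Big(\En\cdot\E_\nu\int_0^mH^2\,ds\Big)^{1/2}-\frac\En2.
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\E_\nu\int_0^mH^2\,ds\le C(\sigma^2+k^6\En).
\end{equation}
For $|\lambda|\le c/k^3$, the right side of \eqref{eq:var} is then at most $C|\lambda|\sigma\sqrt\En-\En/4\le C^2\lambda^2\sigma^2$. The tail bound follows from Markov's inequality, with $\lambda=\pm c\min\{a/\sigma^2,1/k^3\}$.

\medskip\noindent\emph{Step 1: retiring variables.} We define stopping times $\tau_u$, and with them the \emph{live readers} $L(r)=\{u\in R(r):r\le\tau_u\}$. Let $g_u(r)=\ind{u\in L(r)}\,h(r)$. Let $\tau_u$ be the first time $s$ at which
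$$\int_0^sg_u^2\,dr\ge\frac1k\qquad\text{or}\qquad\max_{|A|\le k}\Big|\int_0^s\ind{L(r)\cap A=\emptyset}\,g_u\,d\beta\Big|\ge\frac1k,$$
or $\infty$ if there is none. This is a recursive definition with at most $n$ rounds: run all the integrals until one reaches its threshold, retire the variables concerned, and continue. The integrals belonging to $u$ are continuous and are constant after $\tau_u$, so they never exceed $1/k$ in absolute value.

Whenever $g_u\ne0$, we have $\ind{L\cap A=\emptyset}=\ind{L\cap\{u\}\ne\emptyset}-\ind{L\cap A\ne\emptyset}$. So Markov's inequality and Lemma~\ref{lem:chain} give $\nu(\tau_u<m)\le Ck^3\log(2k)\,\En_u$. The expected number of retirements therefore satisfies
\begin{equation}\label{eq:kappa}
\kappa:=\sum_u\nu(\tau_u<m)\le Ck^5\En.
\end{equation}

\noindent\emph{Step 2: the retired variables.} Let $J_u=\E_\nu\int_{\tau_u\wedge m}^mH_u^2\,ds$, which is finite because $\rho$ is bounded. Apply It\^o's formula to $\E[X_u\mid\F_s]^2$, a process with values in $[0,1]$, and use $dB=d\beta+h\,ds$. This gives
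$$J_u\le\nu(\tau_u<m)+2\sqrt{J_u\En_u},$$
and hence $J_u\le2\nu(\tau_u<m)+4\En_u$. It follows that
\begin{equation}\label{eq:retired}
\E_\nu\int_0^m\Big(\sum_{u\in R(s)\setminus L(s)}H_u(s)\Big)^2ds\le k\sum_uJ_u\le2k\kappa+4k^2\En.
\end{equation}

\noindent\emph{Step 3: removing the drift near one seed.} Fix $j$, write $R_j=\{u_1,\ldots,u_l\}$, and let
$$\theta(r)=\ind{L(r)\cap R_j\ne\emptyset}=\sum_{i=1}^l\ind{u_i\in L(r)}\,\ind{L(r)\cap\{u_1,\ldots,u_{i-1}\}=\emptyset}.$$
By Step 1, $|\int\theta h\,d\beta|\le1$ and $\int\theta h^2\,dr\le1$. So
$$d\nu_j=\exp\Big(-\int_0^m\theta h\,d\beta-\frac12\int_0^m\theta h^2\,dr\Big)\,d\nu$$
defines a probability measure with $e^{-2}\le d\nu_j/d\nu\le e^2$. Under $\nu_j$ the drift of $B$ is $(1-\theta)h$.

Now fix $s\in(j-1,j]$ such that every $H_u(s)$ is square integrable, which holds for almost all $s$. For $A\subseteq R_j$ and $r\le s$, let
$$V_A(r)=\E\Big[\Big(\sum_{u\in A}H_u(s)\Big)^2\ \Big|\ \F_r\Big].$$
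The square is local to $A$, so the integrand of the martingale $V_A$ vanishes unless $R(r)\cap A\ne\emptyset$. If $R(r)\cap A\ne\emptyset$ and $r\le\min_{u\in A}\tau_u$, then $\theta(r)=1$. Consequently, $V_A$ stopped at $\min_{u\in A}\tau_u$ is a nonnegative local martingale under $\nu_j$. In particular it is a $\nu_j$-supermartingale.

\medskip\noindent\emph{Step 4: the live variables.} We remove the retired elements of $R_j$ one at a time. Let $A_0=R_j$ and $T_0=0$. Given $A_i$, let $T_{i+1}=s\wedge\min_{u\in A_i}\tau_u$.
\begin{itemize}
\item If $T_{i+1}<s$, obtain $A_{i+1}$ by removing the smallest $u\in A_i$ with $\tau_u=T_{i+1}$, and set $\alpha_i=V_{\{u\}}(\tau_u)$.
\item Otherwise, set $A_{i+1}=A_i$ and $\alpha_i=0$.
\end{itemize}
Then $A_i$ is $\F_{T_i}$-measurable, $T_{k+1}=s$, and $A_{k+1}=L(s)$.

Let $w_i=\E_{\nu_j}[V_{A_i}(T_i)]^{1/2}$. By Step 3 and optional stopping, $\E_{\nu_j}[V_{A_i}(T_{i+1})]\le w_i^2$. By the conditional Minkowski inequality, $V_{A_{i+1}}(T_{i+1})^{1/2}\le V_{A_i}(T_{i+1})^{1/2}+\alpha_i^{1/2}$. Therefore $w_{i+1}\le w_i+\E_{\nu_j}[\alpha_i]^{1/2}$, and
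$$w_{k+1}^2\le2w_0^2+2(k+1)\sum_{i=0}^k\E_{\nu_j}[\alpha_i].$$
Here $w_0^2=\E[H(s)^2]$. Since $\nu_j$ and $\nu$ agree up to a factor $e^2$,
$$\E_\nu\Big[\Big(\sum_{u\in L(s)}H_u(s)\Big)^2\Big]\le C\,\E[H(s)^2]+Ck\sum_u\E_\nu\Big[\ind{\tau_u<s}\,\E[H_u(s)^2\mid\F_{\tau_u}]\Big].$$
Integrate over $s\in[0,m]$. The first term gives $C\sigma^2$. On the event $\tau_u<m$ we have $\int_{\tau_u}^m\E[H_u(s)^2\mid\F_{\tau_u}]\,ds=\Var(X_u\mid\F_{\tau_u})\le1$. Hence
$$\E_\nu\int_0^m\Big(\sum_{u\in L(s)}H_u(s)\Big)^2ds\le C(\sigma^2+k\kappa).$$
Together with \eqref{eq:kappa} and \eqref{eq:retired}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:twise}]
Let $S=X-\mu$, and let $S'$ be the centered sum of the read-$k$ family in the definition. The first $t$ moments of $S$ and $S'$ agree. By Theorem~\ref{thm:tail} with $\lambda=\min\{\sqrt t/\sigma,\,c/k^3\}$,
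$$\E[S^t]\le t!\,\lambda^{-t}\,\E[\cosh(\lambda S')]\le b^t,\qquad\text{where }b=C(\sigma\sqrt t+k^3t).$$
Markov's inequality gives the tail bound.

Let $T=t/(eb)$. By Taylor's theorem, the characteristic functions of $S$ and $S'$ differ at $\omega$ by at most $2(|\omega|b)^t/t!\le2(|\omega|/T)^t$. Let $\eta$ be an independent variable with density $(1-\cos Ty)/(\pi Ty^2)$. Its characteristic function vanishes outside $[-T,T]$, and $\Pr[|\eta|\le6/T]\ge3/4$. By Fourier inversion,
$$\dK(S+\eta,S'+\eta)\le\frac1{2\pi}\int_{-T}^T\frac{2(|\omega|/T)^t}{|\omega|}\,d\omega\le\frac1t.$$
Inequality \eqref{eq:smooth} holds for any random variable $S$. It gives
$$\dK(S,\sigma G)\le\frac2t+2\,\dK(S',\sigma G)+\frac{24}{T\sigma}.$$
The last term is at most $C(t^{-1/2}+k^3/\sigma)$, and Theorem~\ref{thm:normal} bounds the middle one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lindeberg}]
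Let $\varepsilon\to0$ so slowly that the hypothesis still holds. The variables $X_u\ind{|X_u|>\varepsilon\sigma}$ form a read-$k$ family. As noted in Section~\ref{sec:qv}, the variance of their sum is at most $k$ times the sum of their variances, so it is $o(\sigma^2)$. Hence the sum of the variables $X_u\ind{|X_u|\le\varepsilon\sigma}$ has variance $(1+o(1))\sigma^2$. After mapping $[-\varepsilon\sigma,\varepsilon\sigma]$ affinely onto $[0,1]$, this sum has standard deviation $(1+o(1))/(2\varepsilon)\to\infty$. Theorem~\ref{thm:normal} and Slutsky's lemma complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:largek}]
We saw in Section~\ref{sec:qv} that $\sigma\le\bar\sigma$. Heyde and Brown \cite{HB70} showed that a sum $S$ of martingale differences $d_i$, with variance $\sigma^2$, satisfies
$$\dK(S/\sigma,G)\le C\Big(\sigma^{-4}\sum_i\E[d_i^4]+\sigma^{-4}\Var\Big(\sum_id_i^2\Big)\Big)^{1/5}.$$
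In our case $\sum_i\E[d_i^4]\le k^2\sigma^2$, and $\Var(\sum_id_i^2)\le49k^2\bar\sigma^2$ by Proposition~\ref{prop:qv}.
\end{proof}

\end{document}
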